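# A Two-Dimensional Spectrum for the Hatano–Nelson Particle with Weak Cauchy Randomness

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a ring, the eigenvalues of the Hatano–Nelson Hamiltonian condense onto curves. We prove that on the square lattice, with non-zero non-hermiticity and sufficiently weak but fixed Cauchy randomness, they do not. Every infinite volume limit of the eigenvalue distribution has an absolutely continuous part, whose density is positive on all but a small portion of the pure spectrum. This follows from an alternative valid for Cauchy randomness of any strength: at almost every complex energy, either the density is positive or the averaged Green's function is a fraction of the hermitean one. For isotropic hopping and weak non-hermiticity along an axis, the absolutely continuous part is present at every randomness below the critical value proposed by Zee.

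## 1 Introduction

The Hamiltonian of Hatano and Nelson [1] models vortex lines pinned by columnar defects. On a periodic square lattice with $N=L^2$ sites it reads

$$(H\psi)_x=\sum_{i=1,2}\frac{t_i}{2}\left(e^{h_i}\psi_{x+e_i}+e^{-h_i}\psi_{x-e_i}\right)+w_x\psi_x ,\tag{1}$$

with $t_i>0$ and $h_i\ge0$. We draw the real site energies independently from the Cauchy density $p(w)=\gamma/\pi(w^2+\gamma^2)$. Since $H$ is real, it is enough to study the upper half plane.

Two limits are solvable. The Hamiltonian $H_0$ without impurities has the eigenvalues

$$E(\theta)=t_1\cos(\theta_1-ih_1)+t_2\cos(\theta_2-ih_2).$$

For $h\neq0$ they fill a blob $\mathcal B$ of positive area, reaching up to the height $\gamma_c=t_1\sinh h_1+t_2\sinh h_2$. Without non-hermiticity the spectrum is real, and Lloyd [2] showed that the averaged Green's function is $g_0(z+i\gamma)$, where

$$g_0(z)=\int\frac{d^2\theta}{(2\pi)^2}\,\frac1{z-t_1\cos\theta_1-t_2\cos\theta_2}.$$

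What happens when both are present? In one dimension, Goldsheid and Khoruzhenko [3] proved that the eigenvalues lie on curves. In two dimensions the numerical spectra of [1] look like blobs. Extending work with Brézin [4], Zee [5] argued that Cauchy randomness pushes $\mathcal B$ a distance $\gamma$ towards the real axis, so that it survives until $\gamma=\gamma_c$. Mudry, Brouwer, Halperin, Gurarie and Zee [6] showed that this calculation fails for $|{\rm Im}\,z|<\gamma_c$, and left the density of eigenvalues as an open problem. Goldsheid and Sodin [7] have results in higher dimensions on the real eigenvalues.

To our knowledge it has not been shown, for any fixed $\gamma>0$, that the complex eigenvalues fill an area. Closeness to the pure spectrum at small $\gamma$ does not decide this, since a fine family of curves would be just as close. Such families are seen numerically on strips [8].

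Let $\mu_L$ be the averaged eigenvalue distribution of $H$, and let $\mu$ be any limit point as $L\to\infty$. Write $\rho$ for the density of the absolutely continuous part of $\mu$ in the plane, and $g(z)=\int d\mu(\lambda)/(z-\lambda)$.

**Theorem 1.** *For all $t_i,\gamma>0$ and all $h$, at almost every $z$ in the upper half plane, either $\rho(z)>0$ or*

$$g(z)=\nu(z)\,g_0(z+i\gamma)\quad\text{with }0\le\nu(z)\le1 .$$

**Theorem 2.**

*(a) Fix $t_i$ and $h\ne0$. The area of $\{z\in\mathcal B:\rho(z)=0\}$ tends to zero as $\gamma\to0$, uniformly in the limit point $\mu$.*

*(b) Let $t_1=t_2$ and $0<\delta<1$. If $h\neq0$ is small enough, depending on $\delta$, then $\rho\not\equiv0$ for every $0<\gamma<(1-\delta)\gamma_c$. If $h_2=0$ we may take $\delta=0$.*

We do not compute $\rho$, exclude additional singular parts, or say anything about the ridge on the real axis discussed in [5].

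The proof has two halves. In Sections 3 and 4 we bound $\rho$ from below by a local quantity, which is positive when $z$ can be made an eigenvalue, in a non-degenerate way, by changing site energies near the origin. In Sections 5 and 6 we show that when this quantity vanishes, either the Green's function ignores the local site energies or Lloyd's contour integration is legitimate. Section 7 derives Theorem 2.

## 2 Green's Functions and Self-Energies

Let $F_L(z)=N^{-1}\langle\log|\det(z-H)|\rangle$ and $g_L=2\partial_zF_L$. Weyl's inequality bounds $\int|\lambda|^{1/2}d\mu_L$ uniformly. We may therefore fix a sequence of $L$ along which $\mu_L\to\mu$, while $F_L\to F$ and $g_L\to g=2\partial_zF$ locally in $L^1$ and almost everywhere.

Resampling one site energy changes $\log|\det(z-H)|$ by a variable with bounded second moment. By the Efron–Stein inequality, the unaveraged eigenvalue distributions then converge almost surely to the same $\mu$.

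Put $y={\rm Im}\,z>0$, $\zeta_x=z-w_x$ and $G=(z-H)^{-1}$. We have $G(0,0)=1/(\zeta_0-\Sigma)$, with $\Sigma$ independent of $w_0$. Since ${\rm Im}(z-\Sigma)$ is a non-zero rational function of the other energies, its logarithm is integrable, and so is $G(0,0)$. Averaging over $w_0$ gives, for almost every $z$,

$$g_L(z)=\left\langle\frac1{z-\Sigma\pm i\gamma}\right\rangle,\qquad \pm={\rm sign\,Im}(z-\Sigma).\tag{2}$$

In any fixed finite region we remove $h$ by conjugating with $e^{h\cdot x}$. The hopping becomes a real symmetric matrix $T$, and every principal submatrix of $\zeta-T$ has an inverse of norm at most $1/y$. *Deleting* a site means sending its energy to infinity. By deleting all but a shortest path, we see that on a connected graph every entry of a Green's function is non-zero for generic energies.

Let $|x|=|x_1|+|x_2|$, $B_n=\{|x|\le n\}$ and $S_n=\{|x|=n\}$. Eliminating the sites outside $B_n$ turns $z-H$ into

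$$\zeta-A,\qquad A=T+\Omega_n,$$

where $\Omega_n$ lives on $S_n\times S_n$ and is independent of the energies in $B_n$. For $U\subset B_n$ let $D_U$ be the principal minor of $\zeta-A$ on $U$. For $x\notin U$ define the self-energy $\Sigma_x^U$ by

$$D_{U\cup x}=(\zeta_x-\Sigma^U_x)D_U .$$

The diamond $S_{n+1}$ consists of four apexes and four open sides. We shall use the following immediate fact.

**(S)** If $\psi$ is supported on $S_{n+1}$ and $T\psi=0$ on $S_n$, then on each open side $\psi$ is a multiple of a fixed geometric sequence with non-zero ratio. If it vanishes on all four sides, it vanishes at the apexes.

## 3 Counting Eigenvalues

From now on $B=B_{12}$, $S=S_{12}$ and $I=B_{11}$. The response of the interior is

$$\Gamma(z,w_I)=T_{SI}(\zeta-T)_I^{-1}T_{IS}.$$

Given a matrix $\Omega$ on $S$ and a vector $r\in(\mathbb C^*)^S$, put

$$\omega_x=z-\frac{((\Gamma+\Omega)r)_x}{r_x},\qquad M=z-\omega-\Gamma-\Omega,\qquad f={\rm tr}\,({\rm adj}M\;\partial_z\Gamma).$$

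Thus $\omega$ is the choice of complex energies on $S$ for which $Mr=0$.

Let $\mathcal V$ be the space of functions of $w_I$ that are polynomials of degree at most $|S|$ in the entries of $\Gamma$. Let $p_\epsilon(\omega)=p({\rm Re}\,\omega)\,1_{|{\rm Im}\,\omega|\le\epsilon}/2\epsilon$. With $dr$ the Haar measure on $(\mathbb C^*)^S/\mathbb C^*$, define

$$q_\epsilon(z,\Omega)=\int dr\;\inf_{P\in\mathcal V}\int|f-P|^2\prod_{x\in S}p_\epsilon(\omega_x)\prod_{x\in I}p(w_x)\,dw_x .$$

Let $q(z,\Omega)$ be the lower limit of $q_\epsilon(z',\Omega')$ as $(\epsilon,z',\Omega')\to(0,z,\Omega)$. It is lower semicontinuous.

**Proposition 3.** *For almost every $z$ in the upper half plane,*

$$\rho(z)\ge 30^{-2}\liminf_L\,\langle q(z,\Omega_{12})\rangle .$$

*Proof.* Place $\lfloor L/30\rfloor^2$ copies of $B$, labelled $b$, on a grid of spacing 30. Let $X$ be the set of sites outside their interiors. Give each energy on $X$ an independent imaginary part, uniform on $[-\epsilon,\epsilon]$, and call the result $\omega_x$. Eliminating the interiors turns $z-H$ into a matrix $\mathcal M$ on $X$, in which box $b$ enters only through its response $\Gamma_b$.

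Fix the interior energies. The equation $\mathcal MR=0$ determines $\omega$ as a holomorphic function of $z$ and $R\in(\mathbb C^*)^X/\mathbb C^*$, with

$${\rm diag}(R)\,d\omega=(\partial_z\mathcal M)R\,dz+\mathcal M\,dR .$$

Relative to Haar measure the Jacobian is therefore $|J|^2$, where $J=\partial_z\det\mathcal M$ at fixed $\omega$. Points with $J\ne0$ correspond to distinct simple eigenvalues. By the area formula, that is, the Kac–Rice argument, the expected number of eigenvalues per unit area is at least

$$\int dR\int|J|^2\prod_{x\in X}p_\epsilon(\omega_x)\prod_{x\notin X}p(w_x)\,dw_x .\tag{3}$$

At fixed $R$ the measure in (3) is a *product* over the boxes, since each $\omega_x$ depends on at most one interior. Let $\Pi_b$ be the orthogonal projection onto $\mathcal V$ in the variables of box $b$.

Only the $|S|$ rows of $\mathcal M$ on the rim of box $b$ depend on these variables, and they are affine in $\Gamma_b$. Hence every entry of ${\rm adj}\,\mathcal M$ is fixed by every $\Pi_b$. In

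$$J=J_0-\sum_b{\rm tr}({\rm adj}\,\mathcal M\;\partial_z\Gamma_b),$$

the term $J_0$ is thus fixed by all the projections, and the $b$-th term by all but $\Pi_b$. As in Hoeffding's decomposition, the functions $(1-\Pi_b)J$ are orthogonal to one another and to the remainder of $J$. It follows that

$$\|J\|^2\ge\sum_b\|(1-\Pi_b)J\|^2.\tag{4}$$

In the $b$-th term, fix the restriction $r$ of $R$ to the rim of box $b$. Let $\mathcal M'$ be the block of $\mathcal M$ on the rest of $X$, and change variables there from $R$ back to $\omega$. Where $\det\mathcal M'\neq0$ this map is injective, with Jacobian $|\det\mathcal M'|^2$. For almost every $r$ its image has full measure, because the rest of $X$ is connected.

Moreover $J=\det\mathcal M'\cdot(P-f)$, with $P={\rm tr}({\rm adj}M\,(1-\partial_z\Omega))\in\mathcal V$ and $\Omega$ the matrix produced by the exterior of the box. So the $b$-th term contributes at least $\langle q_\epsilon(z,\Omega)\rangle$ to (3).

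Integrate against a non-negative test function. Let $\epsilon\to0$ and then $L\to\infty$, using Fatou's lemma both times. ∎

## 4 A Dead End

To make $q$ positive we need two interiors with the same $\Gamma$ but different $\partial_z\Gamma$. Delete the five *walls* $(1,\pm1)$, $(2,\pm1)$, $(3,0)$. The sites $(1,0)$ and $(2,0)$, which we label 1 and 2, then form a dead end attached to the origin $a$. Let $K$ be the set of these eight sites.

With $s=t_1/2$, the dead end replaces $w_a$ by

$$W(z)=w_a+\frac{s^2\zeta_2}{\zeta_1\zeta_2-s^2},\qquad W'(z)=-\frac{s^2(s^2+\zeta_2^2)}{(\zeta_1\zeta_2-s^2)^2}.$$

The ratio $\partial_{w_2}W'/\partial_{w_1}W'$ equals $s^2(\zeta_1+\zeta_2)/\zeta_2(s^2+\zeta_2^2)$, which is generically not real. So for generic $(w_1,w_2)$, the map $(w_a,w_1,w_2)\mapsto W(z)\in\mathbb C$ is a submersion and $W'(z)$ varies along its level curves. We call such a dead end *generic*.

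Let $R$ solve $(\zeta-T)R=0$ on $I\setminus K$, with the walls deleted. Any other solution $\varphi$ is determined by its values on $S\cup\{a\}$. We call $R$ *controllable* if it has no zero on $B\setminus K$, and the only solution with $\varphi_xR_x$ real throughout $B\setminus K$ is $\varphi=0$.

**Lemma 4.** *For all but finitely many $y$, there are real energies on $B\setminus K$ for which the solution of $(\zeta-T)R=0$ on $B\setminus K$, with $R_a=1$ and everything outside $B$ deleted, is controllable.*

*Proof.* Let $\mathcal C=\{x:x_1+2x_2\equiv0 \bmod 5\}$. A site outside $\mathcal C$ has exactly one neighbor in $\mathcal C$, and a site in $\mathcal C$ has none. On the graph $(B\setminus K)\cup\{a\}$ let $d(x)$ be the distance from $a$, and set

$$\vartheta_x=\tfrac\pi2d(x)+\tfrac\pi4\,1_{\mathcal C}(x),\qquad \mathcal A_{xk}=T_{xk}\sin(\vartheta_k-\vartheta_x),\qquad m=(y-\mathcal A)^{-1}\delta_a .$$

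The matrix $\mathcal A$ is real and antisymmetric, so $m$ is well defined. At large $y$, $m_x$ is dominated by the shortest paths from $a$, which all contribute with the same sign. Hence $m$ has no zero, except for finitely many $y$.

Take $R_x=m_xe^{i\vartheta_x}$, up to normalization. For $x\ne a$ the number $(TR)_x/R_x$ has imaginary part $y$, so we may define $\zeta_x$ to be this number.

If $\varphi R$ is real then $\varphi=\sigma\bar R$ with $\sigma$ real. For $5\le|k|\le11$ the equation for $\varphi$ becomes

$$\sum_xT_{kx}\frac{\bar R_x}{\bar R_k}(\sigma_x-\sigma_k)=2iy\,\sigma_k .\tag{5}$$

For $k\notin\mathcal C$ the ratios are purely imaginary, except at the neighbor $x\in\mathcal C$. The real part of (5) gives $\sigma_x=\sigma_k$. For $k\in\mathcal C$ with $6\le|k|\le10$, (5) then gives $\sigma_k=0$. Therefore $\varphi=0$ on $S_7\cup S_8\cup S_9$.

Each open side of $S_{10}$ contains a site of $\mathcal C$, where $\sigma$ equals its value at an inner neighbor, namely zero. By (S), $\varphi=0$ on $S_{10}$, and likewise on $S_{11}$ and $S_{12}$. Solving the equation column by column from the left gives $\varphi_a=0$. ∎

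We exclude the exceptional values of $y$ from now on.

**Lemma 5.** *Suppose that, with the walls deleted, a generic dead end and real energies elsewhere, $\zeta-T-\Omega$ has one-dimensional right and left kernels on $B$, spanned by $R$ and $\tilde R$. If $R$ is controllable and $R_a\tilde R_a\ne0$, then $q(z,\Omega)>0$.*

*Proof.* Take $r=R|_S$, so that $\omega=w_S$ is real. Use $1/w_x$ as the coordinate at each wall. Then $\Gamma$ is real analytic near our configuration, and the Cauchy density is smooth and positive there.

The map $w_{I\setminus K}\mapsto{\rm Im}\,\omega$ is a submersion. Indeed, let $s_x$ be real numbers, put $\varphi_x=s_x/r_x$ on $S$, and extend $\varphi$ to $I$ by the equation. Then

$$\sum_{x\in S}s_x\,\partial\omega_x/\partial w_k=-\varphi_kR_k .$$

If this is real for all $k\in I\setminus K$, controllability gives $s_x=0$.

We may thus solve ${\rm Im}\,\omega=u$ for $|S|$ of the energies outside $K$. They become analytic functions of the remaining coordinates $\xi$, ranging over a small cube $\Xi$, and of $\lambda=(z,\Omega,r,u)$, ranging near its initial value $\lambda_0$. It is enough to show that

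$$\inf_{P\in\mathcal V}\int_\Xi|f-P|^2d\xi\ge c>0\quad\text{for all }\lambda\text{ near }\lambda_0.\tag{6}$$

Keep the walls deleted and move along a level curve of $W(z)$. This changes neither the solved energies nor $\Gamma$, and so changes no $P\in\mathcal V$. But ${\rm adj}M$ is a non-zero multiple of $r\,\tilde R|_S^T$, so $f$ changes by a non-zero multiple of $R_a\tilde R_a\,\delta W'$. By continuity,

$$\sup_\Xi|f-P|\ge c'>0\quad\text{for all }P\in\mathcal V\text{ and all }\lambda\text{ near }\lambda_0.\tag{7}$$

To pass from (7) to (6), let $P_i$ be the monomials spanning $\mathcal V$. Consider the semianalytic set of $(b_0,b,\lambda,\eta)$ with $|(b_0,b)|=1$ and

$$\int_\Xi\Big|b_0f-\sum b_iP_i\Big|^2d\xi<\eta|b_0|^2 .$$

If (6) fails, its closure contains a point with $\lambda=\lambda_0$ and $\eta=0$. The curve selection lemma [9] states that such a point is the end of an analytic arc lying otherwise in the set.

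Along the arc, $f-\sum(b_i/b_0)P_i$ is a Laurent series in the arc parameter, with finite principal part and coefficients analytic in $\xi$. Its $L^2$ norm tends to zero, so only positive powers occur. It then tends to zero uniformly, contradicting (7). ∎

## 5 Frozen Environments

We now begin the proof of Theorem 1. For almost every $z$ with $\rho(z)=0$, Proposition 3 provides a subsequence along which $\langle q(z,\Omega_{12})\rangle\to0$ and $g_L(z)\to g(z)$. Fix such a $z$.

For finite $Q\subset\mathbb Z^2$ let $c_Q$ be $\det(z-H)$, regarded as a polynomial in $(\zeta_x)_{x\in Q}$ up to a constant factor. It ranges over a compact projective space.

Order $\mathbb Z^2$ by non-decreasing $|x|$. For an initial segment $V$, let $G^V$ be the Green's function with $V$ deleted. The ratio $G^V(u,k)G^V(k,v)/G^V(u,v)$ is the logarithmic derivative in $w_k$ of a quotient of affine functions, so it is tight. So is $G^V(u,u)$.

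Pass to a further subsequence and use Skorokhod's representation. We may assume that the energies, the $c_Q$, these tight variables, and the $\Omega_n$ (allowing the value $\infty$) all converge almost surely. In particular

$$G^V(u,k)G^V(k,v)=O(|G^V(u,v)|),\qquad G^V(u,u)=O(1).\tag{8}$$

The limit $(w,(c_Q))$ is stationary. The polynomial $c_Q$ is independent of $w_Q$, and is obtained from any $c_{Q'}$ with $Q'\supset Q$ by substitution. The principal minor of $G$ on $U\subset Q$ converges to $\partial_Uc_Q/c_Q$, where $\partial_U=\prod_{x\in U}\partial/\partial\zeta_x$. We write $G_x$ for the limit of $G(x,x)$.

Call $U$ *removable* if $\partial_Uc_U\ne0$. Almost surely this is equivalent to the limiting minor on $U$ being non-zero. Call the environment *open* if every finite set is removable, and denote this event by $\mathcal O$. It is translation invariant and independent of any finite set of energies.

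**Proposition 6.** *Almost surely, $G_0=0$ outside $\mathcal O$.*

*Proof.* Steps 1 to 4 treat one realization outside $\mathcal O$, passing to subsequences freely. They show that $c_Q$ has bounded degree along a diagonal ray. The propagation of zeros along diagonals that we use is familiar from discrete unique continuation [10, 11].

*Step 1. A vanishing entry.* There are two cases.

(i) Some $G(u,v)$ tends to zero along a subsequence. Take $V=\emptyset$.

(ii) No entry does. By (8), every entry of $G$ is then bounded. Take $V$ to be the longest removable initial segment, and $u=v$ the next site.

In both cases $G^V(u,v)\to0$. Put $R=G^V(\cdot,v)$ and $\tilde R=G^V(u,\cdot)$, and arrange that all $|R_k|$ and $|\tilde R_k|$ converge in $[0,\infty]$. Split the undeleted sites into $Z=\{k:R_k\to0\}$ and its complement $Y$. By (8),

$$G^V(x,k)\to0\quad(x\in Z,\ k\in Y),\qquad \tilde R_k\to0\quad(k\in Y).\tag{9}$$

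The set $Y$ is non-empty because $(\zeta-T)R=\delta_v$. It is in fact infinite. In case (i), put the origin at $v$. If $Y$ were finite, we could choose a unit lattice vector $e$ and a site $k\in Y$ maximizing $k\cdot e$, with $k\cdot e\ge0$. The site $k+e$ is neither deleted nor the source, and the equation there forces $R_k\to0$. The same argument applies to $\tilde R$.

*Step 2. A large square in $Z$.* Take a square of side $n$, and let $Y_n,Z_n$ be its intersections with $Y,Z$. Let $X$ be the block of $G^V$ on $Y_n$. Apart from rows on the boundary of the square, (9) gives

$$(\zeta-T)_{Y_n}X=1+o(1),\qquad T_{Z_nY_n}X=o(1).$$

So $T_{Z_nY_n}(\zeta-T)_{Y_n}^{-1}$ is within $o(1)$ of a matrix of rank at most $8n$, and ${\rm rank}\,T_{Z_nY_n}\le8n$.

A matrix with at most four non-zero entries in each row and column has rank at least a fixed fraction of the number of these entries. Hence only $O(n)$ edges of the square join $Y$ to $Z$. It follows that there are arbitrarily large squares, far from the origin, lying entirely in $Y$ or entirely in $Z$. By (9), after exchanging $R$ and $\tilde R$ and transposing if necessary, we may assume they lie in $Z$.

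*Step 3. A diagonal ray.* Use the coordinates $\alpha=x_1+x_2$ and $\beta=x_1-x_2$. Let $P\subset Z$ be a large, possibly unbounded rectangle $[\alpha_1,\alpha_2]\times[\beta_1,\beta_2]$, away from $V$, $u$ and $v$.

Suppose that $\alpha_2<\infty$. Let $\ell$ and $\ell'$ be the lines $\alpha=\alpha_2+1$ and $\alpha=\alpha_2+2$, restricted to $\beta_1\le\beta\le\beta_2$. A solution that tends to zero on $P$ is a geometric sequence on $\ell$, up to $o(1)$. So either $\ell\subset Z$ or $\ell\subset Y$. In the second case we call this side of $P$ *blocked*.

At a blocked side, $\ell'$ contains at most two sites of $Z$. Suppose there were three, and choose $k_1,k_2\in\ell$ in the two gaps between them. Choose

$$\psi=b_1G^V(\cdot,k_1)+b_2G^V(\cdot,k_2),\qquad\max|b_i|=1,$$

to vanish at one site of $\ell$. By (9), $\psi\to0$ on $Z$, and hence on $\ell$. The equations on $\ell$, read across each gap, then give $b_i\to0$, a contradiction.

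Next, the three sides $\alpha_2,\beta_1,\beta_2$ cannot all be finite and blocked. If they were, the frame

$$[\alpha_1,\alpha_2+2]\times[\beta_1-2,\beta_2+2]\setminus P$$

would have at most ten sites outside $Y$. Take eleven sites $x_i$ inside $P$ on one line $\beta=\beta_0$. Choose $\psi=\sum b_iG^V(x_i,\cdot)$, with $\max|b_i|=1$, to vanish at the exceptional sites. By (9), $\psi\to0$ on the whole frame.

Work inwards from $\beta_2$ and from $\beta_1$. On each successive line $\psi$ is geometric up to $o(1)$, and it tends to zero at the end lying in the frame. So $\psi\to0$ on $P$, including the line $\beta_0$. Again $b_i\to0$, a contradiction.

Our square lies in one of four half planes $\pm\alpha>n_0$, $\pm\beta>n_0$ that avoid $V,u,v$, say in $\alpha>n_0$. Take a maximal rectangle in $Z$ within this half plane and containing a large piece of the square. Each of its sides $\alpha_2,\beta_1,\beta_2$ is blocked if finite, so they are not all finite.

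If all three are infinite, $Z$ contains a half plane, and we repeat the argument in the neighboring half planes and then in the opposite one. This outcome cannot occur all four times, since $Y$ is infinite. We therefore find a blocked side of infinite length. It provides two adjacent diagonal rays in $Z$ and two adjacent diagonal rays in $Y$, all pointing in one direction $e\in\{(\pm1,\pm1)\}$.

*Step 4. Bounded degree.* Let $\sigma$ be any finite piece of the ray $\{ne:n\ge n_1\}$, with $n_1$ large. Given a solution on two adjacent diagonals, each further diagonal brings in one free constant. So on $\sigma$ a solution agrees with an element of a space of dimension at most $d_0$, up to an error bounded by a constant times its values on a finite part of either pair of rays. The space does not depend on the solution, and $d_0$ does not depend on $\sigma$ or $L$.

Apply this to the columns $G^V(\cdot,k)$, $k\in\sigma\cap Y$, using the rays in $Z$. Apply it to the rows $G^V(x,\cdot)$, $x\in\sigma\cap Z$, using the rays in $Y$. By (9), each of the blocks of $G^V$ on $\sigma\cap Y$ and on $\sigma\cap Z$ is within $o(1)$ of a matrix of rank $d_0$.

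By (8), the same holds for the bounded matrix $R_x^{-1}G^V(x,k)R_k$. Indeed, its errors are $O(|R_{x'}/R_x|)$ with $x'\in Z$, $x\in Y$ in the first block, and $O(|R_k/R_{k'}|)$ with $k\in Z$, $k'\in Y$ in the second.

In case (i) this bounded matrix has the same principal minors as $G$. In case (ii), $G$ itself is bounded and differs from $G^V$ by rank at most $|V|$. Either way, within each block the principal minors of $G$ of size greater than $d_0+|V|$ tend to zero. Hence the degree of $c_{\{e,2e,\dots,ne\}}$ is bounded uniformly in $n$.

*Step 5. Bounded degree forces $G_0=0$.* Let $c$ be a non-zero polynomial of degree at most $d$ in any number of independent Cauchy variables. Call $k$ *active* if $|w_k|\le C$ and $|\partial_kc/c|\ge1/C$. We claim that the probability of at least $m$ active variables tends to zero as $m\to\infty$, uniformly in $c$.

We adapt the stationary path argument of Kane [12]. For independent copies $w',w''$, the point $w(s)=(1-s)w'+sw''$ has the same Cauchy law for each $s\in[0,1]$. As $c(w(s))$ has at most $d$ zeros, there is an $s\in[\frac13,\frac23]$ with

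$${\rm Prob}\Big(\Big|\sum_k(w_k''-w_k')\,\frac{\partial_kc}{c}(w(s))\Big|>\Lambda\Big)\le\frac{6d^2}{\Lambda}.$$

Given $w(s)$, the differences $w_k''-w_k'$ are independent, with uniformly bounded densities at the active sites. The Kolmogorov–Rogozin inequality [13] says that a sum of independent variables, $m$ of which have uniformly bounded densities, falls in a given interval of length $\Lambda\ge1$ with probability $O(\Lambda/\sqrt m)$. Apply it to the real or the imaginary part, with $\Lambda=m^{1/4}$. The claim follows.

So a ray of bounded degree almost surely has finitely many active sites, for every $C$. But on the event $G_0\neq0$, Poincaré recurrence gives infinitely many active sites on each diagonal ray, for large $C$. ∎

## 6 Open Environments

We now work on $\mathcal O$. The principal minors of $T+\Omega_n$ then stay bounded as $L\to\infty$. Those of size one and two control $\Omega_n(u,u)$ and $\Omega_n(u,v)\Omega_n(v,u)$. The minor on a shortest path from $u$ to $v$ through $B_{n-1}$ then controls $\Omega_n(u,v)+\Omega_n(v,u)$. Hence every $\Omega_n$ has a finite limit, and we use the notation of Section 2 for the limit.

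Almost surely ${\rm Im}\,A(x,x)\ne y$ for all $x$. Indeed $\Omega_n(x,x)$ is a rational function of the energies on $S_{n+1}$ that vanishes when they are deleted. Since $\Sigma_x^U$ tends to $A(x,x)$ when $U$ is deleted, we obtain the following.

**(N)** ${\rm Im}\,\Sigma^U_x\neq y$ for almost all real energies. Moreover, no $D_U$ vanishes on an open piece of a real hypersurface.

For the second statement take a minimal such $U$ and any $x\in U$. On a piece of the hypersurface $\zeta_x=\Sigma_x^{U\setminus x}$, so this piece is a graph over an open set on which ${\rm Im}\,\Sigma_x^{U\setminus x}=y$. This contradicts the first statement.

By Fatou's lemma, $q(z,\Omega_{12})=0$ almost surely. The set $\{q>0\}$ is open and the Cauchy law has full support. So almost surely, for every $n$,

$$\text{no choice of real energies on }B_n\setminus B\text{ gives }q(z,\Omega_{12})>0.\tag{10}$$

**Lemma 7.** *Let $12<|j|<n$, and let $U$ be the set of sites of $B_n$ that come after $j$. Then ${\rm Im}\,\Sigma_j^U<y$ for almost all real energies.*

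*Proof.* Suppose not. By (N), ${\rm Im}\,\Sigma_j^U>y$ on an open set, while $\Sigma_j^U$ tends to zero when $U$ is deleted. Change the energies one at a time between generic points of the two kinds. On one of these coordinate lines, $\Sigma_j^U$ traces a circle that crosses the line ${\rm Im}=y$ transversally.

We obtain a piece $\mathcal H$ of hypersurface on which $D_U\neq0$, ${\rm Im}\,\Sigma_j^U=y$, and the gradient of ${\rm Im}\,\Sigma_j^U$ is non-zero. At each point of $\mathcal H$, a real choice of $w_j$ gives right and left null vectors $R,\tilde R$ on $U\cup j$, with $R_j=\tilde R_j=1$. Extend them by zero, and put $m=|j|-1$.

We claim that $TR$ does not vanish identically on $S_m$ throughout any open piece of $\mathcal H$. If it did, then by (S), on a smaller piece $R$ would be a non-zero multiple of a fixed geometric sequence along one side $\sigma$ of $S_{m+1}$.

Vary the energies on $\sigma'=\sigma\setminus j$ tangentially to $\mathcal H$. These variations have codimension at most one, and they give $\delta R=(\zeta-A)_U^{-1}(R\,\delta w)$. On $\sigma'$ this must be proportional to $R$. So the block of $(\zeta-A)_U^{-1}$ on $\sigma'$ has rank at most two. Its determinant is $D_{U\setminus\sigma'}/D_U$, which contradicts (N).

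The same holds for $\tilde R$. Choose a point of $\mathcal H$ at which neither $TR$ nor $T\tilde R$ vanishes identically on $S_m$.

Now restore the sites of $B_m$ other than the walls, with a generic dead end and with large energies $1/\epsilon_x$ elsewhere. By transversality the null vectors persist, analytically in $\epsilon$, after adjusting two energies.

The function $R_a(\epsilon)$ is not identically zero. To see this, pick $u\in S_m$ with $(TR)_u\ne0$, and restore only a shortest path from $u$ to $a$ through $B_{m-1}$. To leading order $R_a$ is then a non-zero multiple of $(TR)_u\prod\epsilon_x$. The same applies to $\tilde R_a$. Fix $\epsilon$ with $R_a\tilde R_a\neq0$.

Let $U'$ be the set of undeleted sites outside $K$. Since $R_a\tilde R_a\ne0$, we have $D_{U'}\ne0$, and the eigenvalue condition reads

$$z-W(z)=\Sigma_a^{U'} .$$

Because $W$ is a submersion, this can still be solved after any small change of the energies on $B_n\setminus K$, including a change of deleted sites to large finite energies.

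With $R_a=1$, the vector $R$ outside $K$ is a rational function of these energies alone. Controllability is the non-vanishing of a rational function of them, and by Lemma 4 it holds when $B_n\setminus B$ is deleted and the other energies are suitably chosen. So it holds generically, as does $D_{B_n\setminus B}\neq0$. Lemma 5 now contradicts (10). ∎

Since the energies in $B_n$ are independent of $\Omega_n$, Lemma 7 for larger $n$ gives the same conclusion for $|j|=n$.

We next spread this inequality by the maximum principle. For $k\in U$, the function $\Sigma_x^U$ is Möbius in $\zeta_k$, finite at infinity, with its pole at $\Sigma_k^{U\setminus k}$. Hence:

**(M)** If ${\rm Im}\,\Sigma_k^{U\setminus k}<y$, and ${\rm Im}\,\Sigma_x^U<y$ for almost all real $w_k$, then ${\rm Im}\,\Sigma_x^U<y$ for ${\rm Im}\,\zeta_k>y$.

Call $U$ *absorbing* if ${\rm Im}\,\Sigma_k^{U\setminus k}<y$ for all $k\in U$ and almost all real energies. Suppose that $U$ in Lemma 7 is absorbing. By (M), $D_{U\cup j}=(\zeta_j-\Sigma_j^U)D_U$ does not vanish when one variable $\zeta_k$, $k\in U$, has imaginary part greater than $y$ and the other energies are real and generic. With (N), this shows that $U\cup j$ is absorbing.

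By induction from the outside, $B_n\setminus B$ is absorbing. By stationarity, ${\rm Im}\,G_0<0$ almost surely after deleting any translate $B+k$ not containing the origin.

**Lemma 8.** *Almost surely on $\mathcal O$, ${\rm Im}\,G_0\le0$ with nothing deleted.*

*Proof.* Let $\mathcal E_k$ be the event that all energies on $B+k$ exceed $\Lambda$ in modulus. Normalize $c_{B+k}$ to have top coefficient one. Its coefficients are independent of $\mathcal E_k$, and their law does not depend on $k$. So, conditionally on $\mathcal E_k$, the ratio of $c_{B+k}$ to its top monomial tends to one in probability as $\Lambda\to\infty$, uniformly in $k$. The same is true with $w_0$ replaced by an independent copy $w_0'$.

The ratio of the determinants with $w_0'$ and with $w_0$ is $1+(w_0-w_0')G_0$. Deleting $B+k$ therefore changes this ratio by a factor close to one, and changes $G_0$ by little. Thus for each $\eta>0$,

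$${\rm Prob}(\mathcal O,\ {\rm Im}\,G_0>\eta\mid\mathcal E_k)\to0\quad\text{as }\Lambda\to\infty,\text{ uniformly in }k.$$

For disjoint translates the $\mathcal E_k$ are independent and have equal positive probability. By the law of large numbers, the average of these conditional probabilities over many such $k$ tends to the unconditional one. ∎

So $B_n$ is absorbing. Deleting sites and using (N), so are all its subsets. Applying (M) to one variable after another, we obtain

$${\rm Im}\,\Sigma_x^U<y\quad\text{for all }x,U,\text{ whenever every }{\rm Im}\,\zeta_k>y.\tag{11}$$

We can now take the limit in (2), whose integrand is bounded by $1/\gamma$. Outside $\mathcal O$ we have $\Sigma\to\infty$ by Proposition 6, and the integrand tends to zero. On $\mathcal O$ it tends to $1/(z+i\gamma-\Sigma_0^{B_n\setminus0})$.

By stationarity we may average this over the sites of $B_n$. By (11) each term is bounded and analytic in the half planes ${\rm Im}\,\zeta_k>y$, so the Cauchy average sets every $\zeta_k$ equal to $z+i\gamma$. Writing $D_U(\tau)$ for $D_U$ with all $\zeta_k=\tau$, we find

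$$g(z)=\frac1{|B_n|}\Big\langle 1_{\mathcal O}\,\frac{d}{d\tau}\log D_{B_n}(\tau)\Big\rangle\Big|_{\tau=z+i\gamma}.\tag{12}$$

Removing the sites of $S_n$ one at a time gives

$$D_{B_n}(\tau)=\det(\tau-T)_{B_{n-1}}\prod_{j\in S_n}(\tau-\Sigma_j(\tau)).$$

By (11), each of the last $4n$ factors maps ${\rm Im}\,\tau>y$ into the upper half plane. By the Schwarz–Pick lemma, its logarithmic derivative at $z+i\gamma$ is at most $1/\gamma$ in modulus. These factors drop out of (12) as $n\to\infty$, leaving

$$g(z)={\rm Prob}(\mathcal O)\;g_0(z+i\gamma).$$

This proves Theorem 1. In summary, at almost every energy where the density vanishes, the lattice is either frozen or behaves on average as if it were hermitean, and $\nu(z)$ is the probability of the latter.

## 7 Weak Randomness and Weak Non-Hermiticity

We now apply Theorem 1 in the two regimes of Theorem 2. Let

$$\Phi(z)=\int\frac{d^2\theta}{(2\pi)^2}\log|z-E(\theta)|,$$

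and let $\Phi_0$ be the same function at $h=0$, so that $2\partial_z\Phi_0=g_0$. As a mean of a plurisubharmonic function over a torus, $\Phi$ is convex in $h$. It is also even in $h$, so $\Phi\ge\Phi_0$. Shifting contours gives $\Phi=\Phi_0$ for ${\rm Im}\,z>\gamma_c$.

The Cauchy law is the harmonic measure of $-i\gamma$, and $\log|\det(z-H)|$ is subharmonic in each $w_x$. Hence

$$F(z)\ge\Phi(z+i\gamma),\qquad\text{and}\qquad F(z)=\Phi_0(z+i\gamma)\ \text{ for }{\rm Im}\,z>\gamma_c .\tag{13}$$

The equality holds because the determinant then has no zeros with all ${\rm Im}\,w_x\le0$. Zee's proposal thus survives as a lower bound on $F$.

*Proof of Theorem 2(a).* For $\eta>0$,

$$(z-H)^*(z-H)\le(1+\eta)\left[(z-H_0)^*(z-H_0)+\eta^2+w^2/\eta\right].$$

Taking determinants gives

$$F(z)\le\frac12\int\frac{d^2\theta}{(2\pi)^2}\log(|z-E|^2+\eta^2)+\frac\eta2+\frac12\left\langle\log(1+w_0^2/\eta^3)\right\rangle .$$

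With (13), this shows that $F\to\Phi$ locally in $L^1$ as $\gamma\to0$, uniformly in $\mu$. Hence $g\to2\partial_z\Phi$ locally in $L^1$. By Theorem 1 it remains to show that $\partial_z\Phi/g_0$ is non-real almost everywhere in the upper half of $\mathcal B$.

The critical values of $E$ lie on finitely many algebraic curves. On the rest of $\mathcal B$ the pure density $\rho_0=\Delta\Phi/2\pi$ is a sum of inverse Jacobians over the local inverses of $E$. It is positive, real analytic and algebraic. So if our claim fails, $\partial_z\Phi/g_0$ is real on some disc, and there $\Phi=\chi(\Phi_0)$ for some function $\chi$.

Then $2\pi\rho_0=\chi''(\Phi_0)|g_0|^2$. Since $\log|g_0|$ is harmonic, the algebraic function

$$\kappa=\frac{\Delta\log\rho_0}{\rho_0}$$

depends only on $\Phi_0$.

But $\kappa$ is not constant. Continue the local inverses of $E$ along a generic straight line until one of them meets a critical point, as must happen since $\mathcal B$ is bounded. The continued sum diverges there, and it is algebraic and integrable. Its Puiseux expansion in the distance $d$ to the critical curve therefore begins with $d^{-s}$, $0<s<1$. Thus the continuation of $\kappa$ diverges like $d^{s-2}$.

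It follows that $g_0/\bar g_0=\partial_z\kappa/\partial_{\bar z}\kappa$ is algebraic in $z$ and $\bar z$. Treating these as independent variables, we conclude that $g_0$ is algebraic. This is false, because $g_0$ has a logarithmic singularity at the band edge $t_1+t_2$. ∎

*Proof of Theorem 2(b).* Let $t_1=t_2=t$, and suppose $\rho=0$ almost everywhere. By Theorem 1, $\nabla F$ is almost everywhere parallel to the gradient of $F_0(z)=\Phi_0(z+i\gamma)$. Since $F$ has a locally integrable gradient, $F-F_0$ is constant along almost every connected level curve of $F_0$ in the upper half plane.

The function $g_0$ continues analytically across $(0,2t)$, with negative imaginary part there. Its real part diverges at $2t$, and so has isolated zeros. Choose $\theta\in(0,\pi/2)$ with $\sin\theta>1-\delta$ and ${\rm Re}\,g_0(2t\cos\theta)\neq0$. In a fixed disc about $2t\cos\theta$, the level curves of $\Phi_0$ have slope bounded away from zero.

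The point $E(\theta,\theta)\in\mathcal B$ has height $\gamma_c\sin\theta>\gamma$, and tends to the center of this disc as $h\to0$. Arbitrarily near it there are open sets on which $\Delta\Phi>0$, and hence open sets on which $\Phi>\Phi_0$. By (13), $F>F_0$ on such a set shifted down by $\gamma$.

For small $h$, the level curves through the shifted set climb above the height $\gamma_c$ while still in the disc. There $F=F_0$ by (13), a contradiction.

If $h_2=0$, use instead the point $E(\pi/2,\theta)=t\cos\theta+i\gamma_c$, with ${\rm Re}\,g_0(t\cos\theta)\ne0$. The same argument then covers every $\gamma<\gamma_c$. ∎
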